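# Log-Squared Lower Bounds for Packing and Covering LPs in the Distributed and Deterministic Matrix-Vector Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many rounds are needed to approximately solve positive linear programs (LPs). For pure packing and covering, the dependence of parallel solvers on the accuracy has fallen from $\epsilon^{-4}$ to $\epsilon^{-1}$. The factor $\log^2 n$ in the iteration count of Luby and Nisan [15] has remained, and the known lower bounds account for only one logarithm.

We show that both logarithms are needed, up to $\log\log$ factors, in two standard models. For $n^{-1/10}\le\epsilon\le1$, a deterministic algorithm that sees the matrix only through matrix-vector products needs $\Omega(\epsilon^{-1}(\log n/\log\log n)^2)$ rounds. This is within a factor $(\log\log n)^2$ of the upper bound of Diakonikolas and Kornowski [6]. In the LOCAL model with maximum degree $\Delta$, a randomized algorithm that is always feasible and has expected ratio $1+\epsilon$ needs $\Omega(\epsilon^{-1}(\log\Delta/\log\log\Delta)^2)$ rounds. For polylogarithmic approximation of minimum dominating set, our bound is the square of the $\Omega(\log\Delta/\log\log\Delta)$ bound of Kuhn, Moscibroda and Wattenhofer [12]. It is tight for ratio $\log^3\Delta$.

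**1998 ACM Subject Classification** F.2 Analysis of Algorithms and Problem Complexity

**Keywords and phrases** Packing and covering, Linear program, Lower bound, Parallel algorithm, Distributed algorithm

## 1 Introduction

Packing and covering LPs have only non-negative data. They describe resource allocation problems and the relaxations of set cover and dominating set, and they admit very fast parallel and distributed approximation. For a non-negative matrix $A$ with no zero row, the pure covering LP and its dual packing LP are

$$\mathrm{opt}(A)=\min\{\mathbf 1^Ty: Ay\ge \mathbf 1,\ y\ge0\}=\max\{\mathbf 1^Tx: A^Tx\le\mathbf 1,\ x\ge0\}.\tag{1}$$

A $\rho$-approximation is a feasible solution whose value is within a factor $\rho$ of $\mathrm{opt}(A)$. The mixed problem $\min\{\lambda: Py\le\lambda p,\ Cy\ge c,\ y\ge 0\}$ contains pure covering as the case $P=\mathbf 1^T$, so our matrix-vector bound applies to it as well.

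The fast solvers work in rounds, and each round passes information between variables and constraints. We study the number of rounds for three classes of algorithms. Computation is free in all three.

- A **matrix-vector algorithm** knows the shape of $A$. In each round it submits real vectors and receives their exact products with $A$ or $A^T$.
- A **symmetric algorithm** runs on the bipartite graph of a 0/1 matrix. All rows start in a common state, and so do all columns. In a round, each new state is a fixed function of the old state, the multiset of neighboring states, and the multiset of all states. Outputs are functions of the final states. On such inputs, an iteration of Algorithm 1 of Mahoney, Rao, Wang and Zhang [16] takes $O(1)$ rounds, including its global normalization.
- A **LOCAL algorithm** runs on a network whose nodes have unique identifiers and exchange unbounded messages with their neighbors. For an LP or a set cover instance, the network is the bipartite graph of a 0/1 matrix, and each node outputs its own variable. Randomness is allowed. We require the output to be feasible always, and measure its value in expectation.

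We write $n$ for a bound on the matrix dimensions or on the number of nodes, and $\Delta$ for a bound on the degree.

### 1.1 Previous work

The earlier results fall into a parallel line and a distributed line. In the first, Luby and Nisan [15] solve pure problems in $O(\log^2 n)$ iterations for constant $\epsilon$, with dependence $\tilde O(\epsilon^{-4})$ on the accuracy. Young [19] extended this to mixed problems, and Allen-Zhu and Orecchia [1] reached $\tilde O(\epsilon^{-3})$ for pure ones. Mahoney et al. [16] obtained $\tilde O(\epsilon^{-3})$ iterations for mixed feasibility and $O(\epsilon^{-2}\log n\log(n/\epsilon))$ for pure feasibility.

The closest work in this line is by Diakonikolas and Kornowski [6]. They solve pure problems deterministically with $O(\epsilon^{-1}\log n\log(n/\epsilon))$ matrix-vector products. They also prove a deterministic lower bound of $\Omega(\epsilon^{-1}\log(1/\epsilon))$ for $n=\mathrm{poly}(1/\epsilon)$. The older lower bound of Klein and Young [10] concerns Dantzig–Wolfe methods and does not cover these solvers.

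The distributed line begins with Papadimitriou and Yannakakis [18] and Bartal, Byers and Raz [3]. Jia, Rajaraman and Suel [9] approximate dominating set within a logarithmic factor in $O(\log n\log\Delta)$ rounds. Kuhn and Wattenhofer [13] achieve expected ratio $O(t\Delta^{2/t}\log\Delta)$ in $O(t^2)$ rounds, for every $t$. For constant $\epsilon$, the LPs (1) with 0/1 matrices can be solved in $O(\log^2\Delta)$ rounds, and also in $O(\log n)$ rounds [11].

The closest distributed lower bounds are those of Kuhn, Moscibroda and Wattenhofer [12], first published in 2004. They show that constant or polylogarithmic ratios need $\Omega(\log\Delta/\log\log\Delta)$ rounds in terms of $\Delta$, and $\Omega(\sqrt{\log n/\log\log n})$ rounds in terms of $n$. To our knowledge, the quadratic gap in terms of $\Delta$ has remained open. Bounds of $\Omega(\epsilon^{-1}\log n)$ are known for integral problems with ratios near one [5], but they do not apply to LPs or to polylogarithmic ratios.

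### 1.2 Our results

We obtain the following bounds from one construction. In the table, $n$ and $\Delta$ are sufficiently large, and $c>0$ is an absolute constant. Each LP bound holds for packing and for covering separately.

| Algorithms | Task | Rounds needed |
|---|---|---|
| Deterministic matrix-vector with up to $\sqrt n$ products per round, or symmetric (Theorem 8) | LP, ratio $1+\epsilon$, $n^{-1/10}\le\epsilon\le1$ | $\Omega\big(\frac1\epsilon(\frac{\log n}{\log\log n})^2\big)$ |
| Randomized LOCAL (Theorem 10) | LP, ratio $1+\epsilon$, $0<\epsilon\le1$ | $\Omega\big(\frac1\epsilon(\frac{\log\Delta}{\log\log\Delta})^2\big)$ |
| Randomized LOCAL (Theorem 11) | LP, set cover or dominating set, ratio $2\le\rho\le\Delta^c$ | $\Omega\big((\frac{\log\Delta}{\log(\rho\log\Delta)})^2\big)$ |
| Randomized LOCAL (Theorem 11) | The same problems, ratio $2\le\rho\le n^c$ | $\Omega\big((\frac{\log n}{\log(\rho\log n)})^{2/3}\big)$ |

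Together with [6], the first line determines the deterministic matrix-vector complexity of pure packing and covering up to a factor $(\log\log n)^2$, throughout the stated range of $\epsilon$.

Together with [13], the third line determines the LOCAL complexity of dominating set in terms of $\Delta$ up to a constant factor. It is $\Theta((\log\Delta/\log\rho)^2)$ whenever $\log^3\Delta\le\rho\le\Delta^c$ (Corollary 12).

## 2 Technical overview

We build two matrices $A^0$ and $A^1$ that have different optima and cannot be told apart in few rounds. The second has the form

$$A^1=B+\sum_{s=1}^{S}a_s\,(f_s-f_{s+1})\,g_s^T,\qquad f_{S+1}=0,\tag{2}$$

and $A^0$ omits the last term. The vectors $f_s$ are mutually orthogonal, and so are the $g_s$. An algorithm has to discover them in order. Chains of this kind are classical in optimization lower bounds [17]. The difficulty is to make the chain long while keeping the matrix non-negative and the optima separated.

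Our $f_s$ and $g_s$ are Haar vectors. Each records the split of a set of rows or columns into a kept part and a removed part. If every split in a nested sequence removes a constant fraction, the sequence ends after $O(\log n)$ splits. To go further, we divide the row splits into phases of $k\approx\log n/\log\log n$ splits. A phase starts with one *steep* split, which removes most of the remaining rows. It continues with $k-1$ *shallow* splits, which together shrink the rest by only a factor $k$. A block of $k^{O(k)}$ rows then supports $k$ phases, and hence $k^2$ splits.

The Haar vector of a shallow split can have large negative entries. However, in any one column the sum (2) telescopes, up to a small error, to a steep vector minus a later vector. The large entries therefore appear with a positive sign. To keep the error small, every column split must be steep. This uses up a family of $k^{O(k)}$ columns in one phase, so each phase gets a fresh family. The sizes of these families add, and the matrix still has dimension $k^{O(k)}$.

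For the factor $1/\epsilon$, we place $\Theta(1/\epsilon)$ blocks on a path and let the phases sweep back and forth. Moving between two blocks requires a family of columns that covers both. This family receives constant weight in the cover we construct, so a fresh one for every move would reduce the relative gap by a factor $k$. Instead we use one family for all crossings of an edge. The crossings alternate in direction, and their negative contributions do not accumulate.

### 2.1 Remarks

The analysis in [16] divides a run into $O(\epsilon^{-1}\log n)$ phases, although the algorithm itself has none. Our instances have nearly that many phases built into the input, and each takes nearly $\log n$ rounds to uncover.

The tools that transfer the construction to the models are known. Our adversary chooses bounded vectors orthogonal to past queries, as in [6], and counts fractional coordinates as in [4]. The passage from regular blocks to graphs of high girth follows [12]. The indistinguishability argument is color refinement, whose relations to distributed views and to LPs are studied in [2, 8]. The new ingredient is the pair of matrices.

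We do not prove a bound for randomized matrix-vector algorithms or for general PRAM algorithms. The $\log\log$ factors for ratios near one remain open. So does the gap between $\log^{2/3}n$ and $\log n$ in the LOCAL model.

## 3 Lower Bound for Parallel Packing and Covering

### 3.1 Preliminaries

Write $[t]=\{1,\dots,t\}$. A *split* divides a set $D$ into a kept part $D'$ and a removed part $L$, both non-empty. Its *Haar vector* equals $1$ on $D'$, $-|D'|/|L|$ on $L$, and $0$ elsewhere.

A *splitting sequence* of length $S$ is a sequence of partitions at times $0,\dots,S$, each obtained from the previous one by splitting one cell. Given such sequences for the rows and the columns, let $\mathcal R_t$ and $\mathcal C_t$ be the spaces of vectors that are constant on the time-$t$ row cells and column cells. Let $f_s$ and $g_s$ be the Haar vectors of the $s$-th row split and column split. A Haar vector is supported on the cell being split and sums to zero, so

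$$f_s\in\mathcal R_s,\quad f_s\perp\mathcal R_{s-1},\qquad g_s\in\mathcal C_s,\quad g_s\perp\mathcal C_{s-1}.\tag{3}$$

► **Definition 1.** Two non-negative matrices $A^0,A^1$ of the same shape, with no zero rows, form a *hard pair of length $S$* if there are row and column splitting sequences of length $S$ such that:

1. For $t<S$ and $y\in\mathcal C_t$, we have $A^0y=A^1y\in\mathcal R_{t+1}$.
2. For $t<S$ and $x\in\mathcal R_t$, we have $(A^0)^Tx=(A^1)^Tx\in\mathcal C_{t+1}$.
3. Both matrices are constant on every product of a time-$S$ row cell and a time-$S$ column cell.

The *gap* of the pair is $\mathrm{opt}(A^0)/\mathrm{opt}(A^1)$.

Suppose two instances have gap greater than $\rho$, and an algorithm's outputs on them have the same value, or the same expected value. Then it is not a $\rho$-approximation algorithm. A feasible cover of $A^0$ costs at least $\mathrm{opt}(A^0)$, which is too much for $A^1$. A feasible packing of $A^1$ has value at most $\mathrm{opt}(A^1)$, which is too little for $A^0$. All our theorems end with this observation.

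### 3.2 Construction

The parameters are integers $k\ge2$, $\alpha\ge2k$ and $\ell\ge1$. Put $q=k(\alpha+1)$.

**Phases.** We fix a walk $c_1,\dots,c_\Phi$ on the path with vertices $1,\dots,\ell$, and call its entries *phases*.

- If $\ell=1$, the walk stays at vertex $1$, and $\Phi=k$.
- If $\ell\ge2$, the walk starts at $1$ and traverses the whole path $k$ times, turning around at the ends. Thus $\Phi=k(\ell-1)+1$.

Every vertex is visited at most $k$ times. Every edge is crossed $k$ times, in alternating directions.

**Rows.** Each vertex $c$ has a *block* of rows, which is a copy of $[q^k]$ with indicator vector $\mathbf 1_c$. The blocks are the time-$0$ row cells. A phase that is the $v$-th visit to its block performs $k$ splits there:

$$[q^{k-v+1}]\ \to\ [k\,q^{k-v}]\ \to\ [(k-1)\,q^{k-v}]\ \to\ \cdots\ \to\ [q^{k-v}].$$

Each arrow points to the kept part. The last phase performs only its first split, so there are $S=k(\Phi-1)+1$ row splits in all.

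The first split of a phase is *steep*, and its Haar vector has non-zero values $1$ and $-1/\alpha$. The negative values of the other Haar vectors of the phase are $-(k-1),\dots,-1$, in that order. Within a block, each Haar vector is supported on the kept part of every earlier split.

Set $f_0=\mathbf 1_{c_1}$ and $f_{S+1}=0$, and define

$$d_s=f_s-f_{s+1}\qquad(0\le s\le S).$$

All entries of the $f_s$ lie in $[-(k-1),1]$, so all entries of the $d_s$ lie in $[-k,k]$.

**Columns.** There is a *relay family* of columns for each phase and a *link family* for each edge of the path. Every family is a copy of $[q^k]$. There is also one *starter* column, and one *filler* column for each block. The families and these single columns are the time-$0$ column cells.

We assign each step $s\in[S]$ to a family. If row splits $s$ and $s+1$ are in different blocks, step $s$ belongs to the link family between those blocks. Otherwise, and also when $s=S$, it belongs to the relay family of the phase containing row split $s$. Every family receives at most $k$ steps.

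If $s$ is the $r$-th step of its family, the $s$-th column split is $[q^{k-r+1}]\to[q^{k-r}]$ in that family. Its Haar vector $g_s$ has non-zero values $1$ and $-1/(q-1)$.

**Entries.** The columns of $A^1$ are as follows.

| Column | Vector |
|---|---|
| Column $j$ of the relay family of a phase in block $c$ | $\mathbf 1_c+\frac\alpha2\sum_s g_s(j)\,d_s$ |
| Column $j$ of the link family between blocks $c$ and $c+1$ | $\frac12(\mathbf 1_c+\mathbf 1_{c+1})+\frac16\sum_s g_s(j)\,d_s$ |
| Starter | $\frac\alpha2 d_0$ |
| Filler of block $c$ | $\mathbf 1_c$ |

Each sum runs over the steps of the family. Finally, let

$$A^0=A^1-\tfrac\alpha2\,f_S\,g_S^T.$$

That is, $A^0$ replaces every column of the last relay family by $\mathbf 1_{c_\Phi}$.

Both matrices have at most $\ell q^{k+1}$ rows and at most $\ell q^{k+1}$ columns. A column meets at most two blocks, so it has at most $2q^k$ non-zero entries. A row has at most $(k+2)q^k+2\le q^{k+1}$ non-zero entries.

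### 3.3 Proof of Correctness

We check in turn that the matrices are non-negative, that they form a hard pair, and that their optima differ.

► **Lemma 2.** *All entries of $A^0$ and $A^1$ lie in $[0,q]$. They are integer multiples of $1/Z$, where $Z=6\alpha(q-1)\le q^3$.*

**Proof.** The claim about denominators is immediate from the definitions, and it suffices to bound the entries of $A^1$. Filler entries are $0$ or $1$. Starter entries are $0$ or $(\alpha+1)/2$.

Consider column $j$ of a family with steps $s_1<\dots<s_h$. The column splits of the family are nested, so for some $r\in\{0,\dots,h\}$,

$$\sum_s g_s(j)\,d_s=(d_{s_1}+\dots+d_{s_r})-\frac{d_{s_{r+1}}}{q-1},\tag{4}$$

where the last term is absent if $r=h$.

*Relay families.* The steps are consecutive, row split $s_1$ is steep, and all terms are supported on one block. The bracket in (4) equals $f_{s_1}-f_{s_1+r}$, which is zero if $r=0$.

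Let $r\ge1$. On the kept part of split $s_1$ we have $f_{s_1}=1\ge f_{s_1+r}$. Outside it we have $f_{s_1}\ge-1/\alpha$ and $f_{s_1+r}=0$. So the entries of the bracket lie in $[-1/\alpha,k]$. The entries of the last term of (4) have absolute value at most $k/(q-1)\le1/\alpha$. The entries of the column on its block therefore lie between $1-\frac\alpha2\cdot\frac2\alpha=0$ and $\frac32+\frac{\alpha k}2\le q$.

*Link families.* Restrict (4) to either of the two blocks. When the walk leaves this block through the edge, $d_s$ restricts to the Haar vector of the last split of a phase. When the walk enters, $d_s$ restricts to the negative of a steep Haar vector. Both kinds have entries in $[-1,1]$, and they alternate.

These splits are distinct and nested. So at a fixed row, the terms $d_{s_1},d_{s_2},\dots$ consist of an alternating run of $\pm1$, then at most one more term in $[-1,1]$, and then zeros. The bracket in (4) has absolute value at most $2$, and the whole sum at most $3$. Hence the entries of the column lie in $[0,1]$. ◀

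► **Lemma 3.** *The matrices $A^0,A^1$ form a hard pair of length $S$.*

**Proof.** The fillers ensure that no row is zero. The matrix $A^1$ has the form (2) with $a_s\in\{\alpha/2,1/6\}$. The columns of $B$ lie in $\mathcal R_1$ and are identical within each time-$0$ cell. This gives property 3.

Let $t<S$. For $y\in\mathcal C_t$, equation (3) gives $g_s^Ty=0$ for $s>t$. Thus, for both $\sigma\in\{0,1\}$,

$$A^\sigma y=By+\sum_{s\le t}a_s(g_s^Ty)\,d_s\in\mathcal R_{t+1}.$$

For $x\in\mathcal R_t$, equation (3) gives $d_s^Tx=0$ for $s>t$. Thus

$$(A^\sigma)^Tx=B^Tx+\sum_{s\le t}a_s(d_s^Tx)\,g_s\in\mathcal C_t\subseteq\mathcal C_{t+1}.$$

Neither expression depends on $\sigma$. ◀

► **Lemma 4.** *We have $\mathrm{opt}(A^0)\ge\ell$ and $\mathrm{opt}(A^1)\le\ell-\frac1{16}$. If $\ell=1$, then also $\mathrm{opt}(A^1)\le3k/\alpha$.*

**Proof.** Let $x$ put weight $1$ on the first row of each block. That row is kept by every split of its block, so $x^Tf_s=1$ for $0\le s\le S$. Hence $x^Td_s=0$ for $s<S$. It follows that $(A^0)^Tx$ equals $0$ at the starter and $1$ at every other column. So $x$ is a feasible packing of value $\ell$.

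For $A^1$, let $y$ put weight $2/\alpha$ on the starter and on the first column of each relay family. Let it put weight $6$ on the first column of each link family. The first column of a family has $g_s=1$ for all steps of that family. The sums therefore telescope:

$$A^1y=\sum_c\lambda_c\mathbf 1_c+\sum_{s=0}^Sd_s=\sum_c\lambda_c\mathbf 1_c+\mathbf 1_{c_1},$$

where

$$\lambda_c=\frac2\alpha\cdot(\text{number of visits to }c)+3\cdot(\text{degree of }c\text{ in the path}).$$

Thus $A^1y$ has a constant value $\mu_c$ on each block $c$, and

$$\mathbf 1^Ty=\sum_c\lambda_c+\frac2\alpha=\sum_c\mu_c-1+\frac2\alpha.$$

Let $\Lambda=\max_c\mu_c$. Add weight $\Lambda-\mu_c$ on the filler of each block $c$, and divide by $\Lambda$. The result is a feasible cover, so

$$\mathrm{opt}(A^1)\le\ell-\frac{1-2/\alpha}{\Lambda}.$$

Since $\alpha\ge2k\ge4$, we have $\Lambda\le1+6+1=8$ and $1-2/\alpha\ge\frac12$. This proves the bound $\ell-\frac1{16}$. If $\ell=1$, then $\Lambda=1+2k/\alpha$, and the right side equals $2(k+1)/(\alpha\Lambda)\le3k/\alpha$. ◀

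► **Corollary 5.** *Let $k\ge2$, $\alpha=8k$ and $0<\epsilon\le1$. For some $\ell\le1/\epsilon$, the pair has gap greater than $1+\epsilon$ and satisfies $S-1\ge k^2/(64\epsilon)$.*

**Proof.** If $\epsilon\le1/32$, take $\ell=\lfloor1/(16\epsilon)\rfloor\ge2$. The gap exceeds $1+1/(16\ell)\ge1+\epsilon$, and $S-1=k^2(\ell-1)\ge k^2\ell/2\ge k^2/(64\epsilon)$.

If $\epsilon>1/32$, take $\ell=1$. The gap is at least $8/3$, and $S-1=k(k-1)\ge k^2/2\ge k^2/(64\epsilon)$. ◀

### 3.4 Analysis of the Number of Rounds

Definition 1 controls only vectors that are constant on cells, while a matrix-vector algorithm may submit any vector. We handle this by making many copies of the rows and columns, and assigning the copies to cells after seeing the queries.

► **Lemma 6.** *Let $A^0,A^1$ be a hard pair of length $S$ and shape $a\times b$. Let $p\ge1$ be an integer and $M=S(pS+1)+1$. Fix a deterministic algorithm that uses $S$ rounds of at most $p$ products each. Then there are non-negative matrices $\hat A^0,\hat A^1$ of shape $Ma\times Mb$, with $\mathrm{opt}(\hat A^\sigma)=\mathrm{opt}(A^\sigma)$, on which the algorithm receives identical answers.*

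**Proof.** We describe the row side. The column side is treated in the same way.

*Assigning the copies.* Index the new rows by $[a]\times[M]$. Each row cell $D$ receives a membership vector $w_D\in[0,1]^{[a]\times[M]}$. For a time-$0$ cell, this is the indicator of $D\times[M]$. Call an index *pure* for $D$ if $w_D$ equals $1$ there, and let $\pi(D)$ be the number of such indices.

In round $t$, we read the queries and then perform the $t$-th split, say of $D$ into $D'$ and $L$. Put $\theta=|D'|/|D|$. Let $Q$ consist of all row-indexed queries from rounds $1,\dots,t$, together with the indicator of the pure indices of $D$. Choose $w_{D'}$ to be a vertex of the polytope

$$\{w:\ 0\le w\le w_D,\quad \langle w,z\rangle=\theta\langle w_D,z\rangle\text{ for all }z\in Q\},$$

which is non-empty because it contains $\theta w_D$. Set $w_L=w_D-w_{D'}$.

At a vertex, at most $|Q|\le pS+1$ coordinates lie strictly between their bounds. The equation for the pure indices then gives

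$$\pi(D')\ge\theta\,\pi(D)-(pS+1),\qquad\pi(L)\ge(1-\theta)\,\pi(D)-(pS+1).$$

So the ratio $\pi(D)/|D|$ starts at $M$ and drops by at most $pS+1$ from a cell to either of its parts. Every time-$S$ cell therefore has a pure index.

*The matrices.* Let $U$ be the $Ma\times a$ matrix whose $i$-th column is $w_D/|D|$, where $D$ is the time-$S$ cell containing $i$. Its rows are probability vectors, and $U\mathbf 1_D=w_D$ for every cell at every time. Define $W$ in the same way on the column side, and set

$$\hat A^\sigma=UA^\sigma W^T.$$

Each row of $\hat A^\sigma$ is a convex combination of rows of $A^\sigma W^T$. By property 3 and the existence of pure indices, every row of $A^\sigma W^T$ occurs in $\hat A^\sigma$. These two matrices thus have the same feasible covers. The same argument for columns shows that $A^\sigma W^T$ and $A^\sigma$ have the same feasible packings. Hence $\mathrm{opt}(\hat A^\sigma)=\mathrm{opt}(A^\sigma)$.

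*The answers.* Let $z$ be a row-indexed query of round $t$. Every split from the $t$-th onward gives both of its parts the same average $\langle w_D,z\rangle/|D|$ as the parent. Consequently

$$U^Tz=\sum_{D\text{ a cell at time }t-1}\frac{\langle w_D,z\rangle}{|D|}\,\mathbf 1_D\in\mathcal R_{t-1},$$

and this vector is known in round $t$. By property 2, $(A^\sigma)^TU^Tz$ lies in $\mathcal C_t$ and does not depend on $\sigma$. The action of $W$ on $\mathcal C_t$ is fixed by the first $t$ column splits. So we can return $(\hat A^\sigma)^Tz$ in round $t$, and the answer is correct for both $\sigma$ whatever the later splits are. Column-indexed queries are answered using property 1. ◀

For the other two models we turn the pair of Section 3.2 into graphs. Put $M=q^{k+5}$. By Lemma 2, each $ZA^\sigma_{ij}$ is an integer between $0$ and $q^4$. Replace entry $(i,j)$ by an $M\times M$ circulant 0/1 matrix whose rows and columns all sum to $ZA^\sigma_{ij}$. Let $G^\sigma$ be the bipartite graph of the resulting matrix.

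The *time-$t$ class* of a node records its side and the time-$t$ cell of the row or column it copies. Classes have the same sizes in both graphs.

► **Lemma 7.** *The graph $G^\sigma$ has maximum degree at most $q^{k+5}$ and LP optimum $(M/Z)\,\mathrm{opt}(A^\sigma)$. Moreover:*

($*$) *For $t<S$, the number of neighbors of a node in each time-$t$ class is determined by the node's time-$(t+1)$ class, and does not depend on $\sigma$.*

**Proof.** Row nodes have degree at most $q^4\cdot q^{k+1}$, and column nodes at most $q^4\cdot2q^k$. Take optimal solutions of the two LPs (1) for $A^\sigma$, divide them by $Z$, and give every copy the value of its original. These are feasible solutions of equal value $(M/Z)\,\mathrm{opt}(A^\sigma)$, so they are optimal.

A copy of row $i$ has $Z(A^\sigma\mathbf 1_D)_i$ neighbors in the class of a column cell $D$. So ($*$) follows from property 1 for row nodes, and likewise from property 2 for column nodes. ◀

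► **Theorem 8.** *Let $n$ be sufficiently large and $n^{-1/10}\le\epsilon\le1$. Computing a $(1+\epsilon)$-approximation to the packing LP, or to the covering LP, on all matrices with at most $n$ rows and $n$ columns requires*

$$\Omega\left(\frac1\epsilon\Big(\frac{\log n}{\log\log n}\Big)^2\right)$$

*rounds for (a) deterministic matrix-vector algorithms with at most $\sqrt n$ products per round, and (b) symmetric algorithms on 0/1 matrices.*

**Proof.** Put $\alpha=8k$, and let $k$ be the largest integer with $q^{2k+7}\le n^{1/5}$. Then $k=\Theta(\log n/\log\log n)$. Take $\ell\le n^{1/10}$ from Corollary 5. It suffices to show that $S$ rounds are not enough.

(a) Apply Lemma 6 with $p=\lfloor\sqrt n\rfloor$. Since $S\le k^2\ell\le q\ell$, the dimensions are at most

$$3pS^2\cdot\ell q^{k+1}\le3\sqrt n\,\ell^3q^{k+3}\le n.$$

The algorithm gives the same output on two instances with gap greater than $1+\epsilon$.

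(b) Use $G^0$ and $G^1$, which have at most $\ell q^{2k+6}\le n$ nodes on each side. We claim that after $t\le S$ rounds, the state of a node is a function of its time-$t$ class, and that this function is the same in both graphs. This holds for $t=0$. If it holds for some $t<S$, then the multiset of all states is the same in both graphs. By ($*$), a node's time-$(t+1)$ class determines the multiset of its neighbors' states. This proves the claim for $t+1$. The outputs on the two graphs therefore have the same value. ◀

## 4 Distributed Packing and Covering LPs

Identifiers break the symmetry used in Theorem 8(b). On graphs without short cycles, however, random identifiers cannot help to distinguish the two instances.

An *$h$-lift* of a graph replaces every node by $h$ copies, and every edge by a perfect matching between the corresponding copies. Lifting preserves degrees. It multiplies the LP optimum by $h$, since optimal primal and dual solutions can both be copied. The next lemma is proved in Appendix A.

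► **Lemma 9.** *Let $G^0,G^1$ be bipartite graphs on the same nodes, with maximum degree at most $d\ge3$. Suppose they share a refining sequence of classes at times $0,\dots,S$ that satisfies ($*$), where the time-$0$ class determines the type of a node (such as row or column). Then they have $h$-lifts, for a common $h=d^{O(S)}$, with the following property. With uniformly random identifiers and port numbers, any LOCAL algorithm using fewer than $S$ rounds has the same expected total output on both lifts.*

► **Theorem 10.** *Let $\Delta$ be sufficiently large and $0<\epsilon\le1$. A randomized LOCAL algorithm that is always feasible and has expected ratio $1+\epsilon$ for the packing LP, or for the covering LP, on all graphs of maximum degree at most $\Delta$ requires*

$$\Omega\left(\frac1\epsilon\Big(\frac{\log\Delta}{\log\log\Delta}\Big)^2\right)\text{ rounds.}$$

**Proof.** Put $\alpha=8k$, and let $k$ be the largest integer with $q^{k+5}\le\Delta$. Then $k=\Theta(\log\Delta/\log\log\Delta)$. Take $\ell$ from Corollary 5. The degree bound in Lemma 7 does not involve $\ell$. Lemma 9 gives two instances with gap greater than $1+\epsilon$, on which any algorithm with fewer than $S$ rounds has the same expected value. ◀

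A single block gives large gaps, which survive the passage to integral problems.

► **Theorem 11.** *There is a constant $c>0$ with the following property. Consider randomized LOCAL algorithms that are always feasible and have expected ratio $\rho\ge2$ for one of these problems: the packing LP, the covering LP, unweighted set cover, or unweighted minimum dominating set.*

1. *For sufficiently large $\Delta$ and $\rho\le\Delta^c$, they require $\Omega\big((\log\Delta/\log(\rho\log\Delta))^2\big)$ rounds on graphs of maximum degree at most $\Delta$.*
2. *For sufficiently large $n$ and $\rho\le n^c$, they require $\Omega\big((\log n/\log(\rho\log n))^{2/3}\big)$ rounds on graphs with at most $n$ nodes.*

**Proof.** For part 1, take $\ell=1$ and $\alpha=\lceil4k\rho(2+\ln\Delta)\rceil$. For $k\le\log\Delta$, we have $q\le(\rho\log\Delta)^{O(1)}$. If $c$ is small enough, we can therefore choose $k\ge2$ with

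$$k=\Theta\big(\log\Delta/\log(\rho\log\Delta)\big),\qquad q^{k+5}\le\Delta.$$

Then $S=k(k-1)+1=\Omega(k^2)$. It remains to show that the optima of the lifted instances differ by a factor greater than $\rho$. Write $\kappa=hM/Z$.

*LPs and set cover.* By Lemmas 4 and 7, the LP optima of the two lifts are at least $\kappa$ and at most $3k\kappa/\alpha$, respectively. Regard rows as elements and columns as sets. An integral cover costs at least the LP optimum. If all sets have size at most $\Delta$, there is one that costs at most $1+\ln\Delta$ times the LP optimum [14]. So the integral optima are at least $\kappa$ and at most $3k\kappa(1+\ln\Delta)/\alpha<\kappa/\rho$. This settles the first three problems.

*Dominating set.* Before lifting, add to $G^\sigma$ one *hub* for each column of $A^\sigma$, adjacent to the $M$ copies of that column. The time-$t$ class of a hub records that it is a hub, together with the time-$t$ cell of its column. The graphs remain bipartite, their degrees remain at most $q^{k+5}$, and ($*$) still holds. Apply Lemma 9 to these graphs.

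Given a dominating set in the first lift, discard its hubs and replace each of its row nodes by an adjacent column node. The result is a set cover, so the dominating set has size at least $\kappa$.

In the second lift, all hubs together with a minimum set cover form a dominating set. Since $M/Z\ge q^{k+2}$, there are at most $hq^{k+1}\le\kappa/q$ hubs. This dominating set has size at most

$$\kappa\Big(\frac{3k(1+\ln\Delta)}{\alpha}+\frac1q\Big)\le\frac{3k\kappa(2+\ln\Delta)}{\alpha}<\frac\kappa\rho .$$

For part 2, use $n$ in place of $\Delta$ in the definition of $\alpha$. The lifts have $q^{O(k)}\cdot(q^{k+5})^{O(S)}=q^{O(k^3)}$ nodes. This is at most $n$ for some $k\ge2$ with $k=\Theta\big((\log n/\log(\rho\log n))^{1/3}\big)$, again provided $c$ is small enough. All degrees are then at most $n$, so the estimates above apply, and $S=\Omega(k^2)$. ◀

► **Corollary 12.** *For sufficiently large $\Delta$ and $\log^3\Delta\le\rho\le\Delta^c$, the randomized LOCAL complexity of approximating minimum dominating set with expected ratio $\rho$, as a function of $\Delta$, is $\Theta\big((\log\Delta/\log\rho)^2\big)$.*

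**Proof.** In this range $\log(\rho\log\Delta)=\Theta(\log\rho)$, so Theorem 11 gives the lower bound. For the upper bound, run the algorithm of [13] with $t=\lceil12\log\Delta/\log\rho\rceil$. It takes $O(t^2)$ rounds, and its expected ratio is

$$O(t\Delta^{2/t}\log\Delta)=O(\rho^{1/6}\log^2\Delta)=O(\rho^{5/6}).$$

This is at most $\rho$ for large $\Delta$. ◀

## Appendix A Missing Proof

**Proof of Lemma 9.** We first construct the lifts. Erdős and Sachs [7] show that for all $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ with $d^{O(g)}$ vertices. Take $g=2S+2$, and pass to the bipartite double cover, which does not decrease the girth. Call the resulting graph $H$, and let $h$ be its number of vertices.

By König's theorem, the edges of $H$, $G^0$ and $G^1$ can be properly colored with $d$ colors. The lift of $G^\sigma$ has node set $V(G^\sigma)\times V(H)$. It joins $(u,a)$ to $(v,b)$ when $uv$ and $ab$ are edges of the same color. Every vertex of $H$ has exactly one edge of each color, so this is an $h$-lift.

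Consecutive edges of a cycle in the lift have different colors. The cycle therefore projects to a closed non-backtracking walk in $H$, and has length at least $2S+2$. Give each lifted node the classes of the node it copies. Then ($*$) still holds, and classes have equal sizes in the two lifts.

For $t\le S$, the ball of radius $t$ around a node $v$ is a tree. Denote it by $T_t(v)$, with nodes labeled by type. For a neighbor $u$ of $v$, let $T_t(v,u)$ be this tree without the branch through $u$. We claim that, for $1\le t\le S$, the isomorphism type of $T_t(v,u)$ is determined by the time-$t$ class of $v$ and the time-$(t-1)$ class of $u$, independently of $\sigma$.

By ($*$), these two classes determine the multiset of time-$(t-1)$ classes of the neighbors $w\ne u$ of $v$. If $t=1$, this determines the tree. If $t>1$, the subtree at $w$ is $T_{t-1}(w,v)$. By induction, it is determined by the time-$(t-1)$ class of $w$ and the time-$(t-2)$ class of $v$. The latter is determined by the time-$t$ class of $v$. This proves the claim.

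The same step, with no neighbor omitted, shows that the time-$S$ class of $v$ determines $T_S(v)$.

After fewer than $S$ rounds, the output of $v$ depends only on the random bits and on $T_S(v)$ with its identifiers and port numbers. Choose the identifiers by a uniformly random permutation, and choose the ports uniformly at every node. The two lifts have the same number of nodes, so the distribution of the output depends only on the isomorphism type of $T_S(v)$. Summing expectations over the time-$S$ classes gives the same total in both lifts. ◀

## References

1. Z. Allen-Zhu and L. Orecchia. Using optimization to break the epsilon barrier: A faster and simpler width-independent algorithm for solving positive linear programs in parallel. In *SODA*, 2015.
2. D. Angluin. Local and global properties in networks of processors. In *STOC*, 1980.
3. Y. Bartal, J. W. Byers, and D. Raz. Fast, distributed approximation algorithms for positive linear programming with applications to flow control. *SIAM Journal on Computing*, 33(6), 2004.
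4. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1), 1981.
5. Y.-J. Chang and Z. Li. The complexity of distributed approximation of packing and covering integer linear programs. In *PODC*, 2023.
6. J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
7. P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe*, 12, 1963.
8. M. Grohe, K. Kersting, M. Mladenov, and E. Selman. Dimension reduction via colour refinement. In *ESA*, 2014.
9. L. Jia, R. Rajaraman, and T. Suel. An efficient distributed algorithm for constructing small dominating sets. *Distributed Computing*, 15(4), 2002.
10. P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4), 2015.
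11. F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. In *SODA*, 2006.
12. F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. *Journal of the ACM*, 63(2), 2016.
13. F. Kuhn and R. Wattenhofer. Constant-time distributed dominating set approximation. *Distributed Computing*, 17(4), 2005.
14. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4), 1975.
15. M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *STOC*, 1993.
16. M. W. Mahoney, S. Rao, D. Wang, and P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. In *ICALP*, 2016.
17. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
18. C. H. Papadimitriou and M. Yannakakis. Linear programming without the matrix. In *STOC*, 1993.
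19. N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *FOCS*, 2001.
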